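# Towards Bayes-Optimal Ranking with AP-Loss: The Error-Driven Update and Log-Concave Step Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The AP-loss of Chen et al. trains object detectors with an error-driven update that is not the gradient of any objective. This paper asks where that update stops when the labels are noisy. We prove that every stationary point is a Bayes-optimal ranking if the smoothed step function is log-concave. Among S-shaped step functions of finite width, this condition is also necessary. In particular, the linear ramp used in practice is the only piecewise linear S-shaped choice that is consistent without interpolating the precision. For log-concave steps, minibatch training of free scores almost surely reaches a Bayes-optimal ranking in finitely many steps, from any initialization and with any batch of at least two anchors. We also bound the excess AP-loss by the size of the update, with constants that do not depend on the class imbalance.

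## 1. Introduction

One-stage detectors must rank a few foreground anchors above a very large number of background anchors. Chen et al. [1] proposed to train them for Average Precision (AP) with a perceptron-like rule. Each positive anchor is raised by its precision error, and the same amount is taken from the negatives that outrank it. They observed that the resulting vector field is not conservative, so there is no loss that it descends.

This leaves a basic question open. Anchors that look alike often receive different labels, and then no ranking is perfect. The best one sorts anchors by their probability of being positive. *When the error-driven update stops, has it found that ranking?*

Three kinds of guarantees are available, and none gives the answer. *First*, perceptron arguments give finite convergence, but only on separable data [1, 2]. *Second*, online bounds cover inseparable data, but compare the AP-loss with a hinge-type loss and not with the optimal AP-loss [1, 11]. *Third*, calibration theory describes the minimizers of a surrogate loss [6, 7], and here there is no surrogate.

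The obstacle is that precision need not be monotone along a wrong ranking. A positive just below a confident false alarm is pushed up harder than a positive further down. The update can therefore drive a misordered pair further apart.

We resolve this by treating misordered pairs collectively. Isotonic regression selects a weighted matching of such pairs. We show that, for a log-concave step function, the update always reduces the *total* score gap of this matching. Our contributions are as follows:

- We prove that the update is Bayes consistent for log-concave steps, and that every other S-shaped step fails. Contrary to a suggestion in [1], the shape of the step matters, although the interpolation used in [1] removes the failure.
- We prove finite-step convergence of the ranking with no separability assumption, for free scores.
- We bound the excess AP-loss by the size of the update, uniformly in the class imbalance. The AUC update of [1] admits no such bound.

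## 2. Related Work

**Error-driven ranking losses:** The update of [1, 2] underlies the aLRP loss [3] and the Rank & Sort loss [4], and is re-examined in [5]. These later papers formulate it with the linear ramp and without interpolation, which is the main case studied here. Oksuz et al. [3] prove that positives and negatives receive the same total update. We know of no earlier description of the stationary points under label noise.

**Consistency of ranking losses:** Gao and Zhou [7] prove that a convex, differentiable, non-increasing pairwise loss with negative slope at zero is consistent for AUC; see also [8]. This covers the AUC update of [1] with any continuous step of finite width. Near-stationary points of pairwise AUC losses are studied in [12]. These results do not apply to the AP update, whose pair weights depend on the current ranks. The impossibility results of [9, 10] concern per-query AP with dependent labels. We study AP pooled over the data, as in detection.

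**Order-restricted methods:** We use three classical ideas. Log-concave kernels preserve monotonicity [13], which is our Lemma 1. Distance to monotonicity is certified by a matching of violating pairs [14, 15], which is our Lemma 3. Testing an equation against the sign of a difference is the standard proof of $L^1$ contraction [16]. The new step is their combination in Lemma 4.

## 3. Method

We first describe the ranking task and the expected update, and then state the results. The main proofs are in the appendices.

### 3.1 Ranking Task and Step Functions

#### 3.1.1 Ranking Task

Anchors with the same features form a *type*. There are finitely many types $x=1,\dots,J$. Type $x$ has mass $m_x>0$, score $s_x$, and probability $\eta_x$ of being positive. We write $\nu_x=1-\eta_x$, $M=\sum_x m_x$ and $\pi=\sum_x m_x\eta_x>0$.

We rank types by decreasing score, and break ties pessimistically by putting the smaller $\eta$ first. Lay the types along $[0,M]$ in this order, as intervals of length $m_x$. Let $G(t)$ be the positive mass in $[0,t]$. Integration by parts gives

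$$
\mathrm{AP}(s)=\frac1\pi\int_0^M\frac{G(t)}{t}\,dG(t)=\frac{\pi}{2M}+\frac1{2\pi}\int_0^M\frac{G(t)^2}{t^2}\,dt. \tag{1}
$$

Sorting by $\eta$ maximizes $G$ pointwise. Hence $s$ attains the maximum $\mathrm{AP}^*$ exactly when $\eta_x>\eta_y$ implies $s_x>s_y$. We then call $s$ *Bayes-optimal*.

#### 3.1.2 Step Functions

A *step* is a non-decreasing Lipschitz function $h:\mathbb R\to[0,1]$ with $h(-\infty)=0$ and $h(t)+h(-t)=1$. It is *log-concave* if $\log h$ is concave where $h>0$. Examples are the sigmoid, the Gaussian distribution function, and the ramp of [1], which equals $\frac12+\frac{t}{2\delta}$ on $[-\delta,\delta]$.

A step is *S-shaped* if it is convex on $(-\infty,0]$ and, for some $\delta>0$, vanishes exactly on $(-\infty,-\delta]$.

### 3.2 Expected Update

Consider a batch with positive set $\mathcal P$. For each positive $i$ and negative $j$, the algorithm of [1] raises $s_i$ and lowers $s_j$ by

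$$
\frac1{|\mathcal P|}\cdot\frac{h(s_j-s_i)}{1+\sum_{k\ne i}h(s_k-s_i)}.
$$

In both regimes below, the total update of type $x$ is a fixed positive multiple of $m_xr_x$, where

$$
r_x=\eta_xA(s_x)-\nu_xB(s_x), \tag{2}
$$

$$
A(t)=\sum_y m_y\nu_yK(t,s_y),\qquad B(t)=\sum_y m_y\eta_yK(s_y,t).
$$

Here $A$ is the upward push on a positive and $B$ is the downward push on a negative. Note that $\sum_x m_xr_x=0$.

**Pooled regime:** For a constant $\kappa\ge0$,

$$
K(t,t')=\frac{h(t'-t)}{R(t)},\qquad R(t)=\kappa+\sum_y m_yh(s_y-t). \tag{3}
$$

With $\kappa=\frac12$, this is exactly the full-batch update on a training set with $m_x$ anchors of type $x$, of which $m_x\eta_x$ are positive. With $\kappa=0$, it is the limit of large batches, whatever the dependence among anchors within an image.

**Minibatch regime:** Let $M=1$, and draw $n\ge2$ independent anchors with types $X_k$ and labels $Y_k\in\{0,1\}$. A batch without positives makes no update. The expected total update of type $x$ is $n(n-1)m_xr_x$, with

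$$
K(t,t')=\mathbb E\left[\frac{1}{1+\sum_{k=3}^nY_k}\cdot\frac{h(t'-t)}{1+h(t'-t)+\sum_{k=3}^nh(s_{X_k}-t)}\right]. \tag{4}
$$

We call $s$ *stationary* if $r=0$. Stationary points exist for every S-shaped step (Appendix A5).

### 3.3 Analyses

**Consistency:** The update cannot vanish at a wrong ranking, even in the limit of diverging scores.

**Proposition 1.** *Let $h$ be log-concave. In either regime there is $c>0$, independent of $s$, such that $\sum_x m_x|r_x|\ge c$ whenever $s$ is not Bayes-optimal. In particular, every stationary point is Bayes-optimal.*

The proof is in Appendix A1. For a differentiable model, the weight update is proportional to $\sum_x m_xr_x\nabla_\theta s_x$. So wherever the gradients $\nabla_\theta s_x$ are linearly independent, a zero weight update implies Bayes optimality.

**Choice of the step:** Log-concavity is exactly the required condition.

**Proposition 2.** *Let $h$ be S-shaped and fix $\kappa\ge0$. The stationary points of the pooled update are Bayes-optimal for all data $(m,\eta)$ if and only if $h$ is log-concave.*

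The proof is in Appendix A2. A convex kink in $(-\delta,0)$ violates log-concavity, so the ramp is the only consistent piecewise linear S-shaped step. Section 4.1 shows that a wrong stationary point can also be attracting.

**Convergence:** Consider the iteration with free scores

$$
s^{k+1}=s^k+\alpha_k\big(r(s^k)+\xi^k\big), \tag{5}
$$

where $\alpha_k>0$ and $\xi^k$ is the sampling noise. This is backpropagation for a linear model whose features $\phi_x\in\mathbb R^J$ are whitened, meaning $\sum_x m_x\phi_x\phi_x^\top=I$.

**Proposition 3.** *Let $h$ be log-concave. In either regime there is $\alpha_0>0$ such that, from any $s^0$, all but finitely many iterates of (5) are Bayes-optimal, provided that:*

*(1) $\sum_k\alpha_k=\infty$ and $\alpha_k\le\alpha_0$ for large $k$;*

*(2) the series $\sum_k\alpha_k\xi^k$ converges.*

The proof is in Appendix A3. Full-batch training with a small constant learning rate satisfies both conditions. In minibatch training, the $\xi^k$ are bounded martingale differences. Both conditions then hold almost surely when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

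**Class imbalance:** The constant in Proposition 1 depends on the data. For a uniform statement, define

$$
\epsilon=\frac1\pi\sum_x m_x|r_x|,\qquad \Delta=\frac1\pi\min_{\bar\eta}\sum_x m_x|\eta_x-\bar\eta_x|,
$$

where $\bar\eta$ ranges over sequences that are non-increasing along the ranking. In the pooled regime, $\epsilon$ is the $\ell_1$ norm of the update with the normalization of [1]. Taking $\bar\eta=0$ shows that $\Delta\le1$.

**Proposition 4.** *Let $h$ be log-concave. In the pooled regime with $\kappa=0$, every $s$ satisfies*

$$
\mathrm{AP}^*-\mathrm{AP}(s)\le\Delta\ln\frac{e^2}{\Delta},\qquad \Delta\le10\sqrt\epsilon .
$$

*If $\eta_x\le1-\beta$ for all $x$, with $\beta>0$, then also $\Delta\le\epsilon/\beta$.*

The proof is in Appendix A4. No constant depends on the fraction of positives, the number of types or the step.

### 3.4 Details of the Training Algorithm

**Interpolated AP:** In the pooled regime, Algorithm 1 of [1] rescales $K(s_x,\cdot)$ for each type with $\eta_x>0$, so that $A(s_x)$ becomes

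$$
A^\dagger_x=\min\{A(s_y):\eta_y>0,\ s_y\le s_x\}.
$$

This was introduced to stabilize training, but it also changes the stationary points.

**Observation 1.** *With interpolation, every stationary point of the pooled update is Bayes-optimal, for every step.*

To see this, suppose $s_u\ge s_v$ and $\eta_u<\eta_v$. The rescaled $B$ is still non-decreasing, and $A_u^\dagger\le A_v^\dagger$ if $\eta_u>0$. Hence $r_v-r_u\ge(\eta_v-\eta_u)A_v^\dagger$. This is positive, because the negatives of type $u$ contribute to $A(s_y)$ whenever $s_y\le s_v$.

**Sigmoid step:** For one step, the probabilities can be read off the trained scores in closed form.

**Observation 2.** *Let $h(t)=1/(1+e^{-t})$ and $0<\eta_x<1$. In the pooled regime, $s$ is stationary if and only if*

$$
\ln(\eta_x/\nu_x)=s_x+\ln R(s_x)+\text{const}.
$$

Indeed, put $q_x=\eta_x/(\nu_xe^{s_x}R(s_x))$. Substitution in (2) gives

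$$
r_x=\nu_x\sum_y m_y\nu_y\frac{e^{s_x}e^{s_y}}{e^{s_x}+e^{s_y}}\,(q_x-q_y).
$$

Looking at a maximizer of $q$ shows that $r=0$ exactly when $q$ is constant.

**Weight decay:** Let $h$ be log-concave, and let $s_x=\langle\theta,\phi_x\rangle$ with linearly independent features. A stationary point with weight decay $\lambda$ satisfies $\sum_x m_xr_x\phi_x=\lambda\theta$. Therefore

$$
\lambda\|\theta\|^2=\sum_{x,y}m_x\eta_xm_y\nu_yK(s_x,s_y)(s_x-s_y)\le C,
$$

because log-concavity makes $t\,h(-t)$ bounded above. It follows that $r=O(\sqrt\lambda)$. By Proposition 1, all such points are exactly Bayes-optimal once $\lambda$ is small enough.

## 4. Examples

All examples use the pooled regime with $\kappa=0$.

### 4.1 An Attracting Wrong Ranking

Let $h(t)=(t+3)/40$ on $[-3,-\frac12]$, and let $h$ be linear on $[-\frac12,\frac12]$. This defines an S-shaped step with two slopes. Take the following data.

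| Type | Mass | Score | $\nu_x$ |
|---|---|---|---|
| 1 | $\mu$ | 2 | 6/1001 |
| 2 | 1 | 1 | 1/210 |
| 3 | 1 | 0 | 1/30 |

Types 1 and 2 are misordered. At $\mu=0$ we have $R(1)=\frac{11}{20}$, $R(0)=\frac{29}{20}$, $A(2)=\frac1{70}$ and $B(2)=\frac{199}{84}$. These values give $r=0$.

Write the flow $\dot s=r$ in the gaps $g_1=s_1-s_2$ and $g_2=s_2-s_3$. At $\mu=0$,

$$
r_2=-r_3=\eta_2\nu_3\frac{h(-g_2)}{\frac12+h(-g_2)}-\nu_2\eta_3\frac{h(g_2)}{\frac12+h(g_2)}.
$$

This does not depend on $g_1$ and has negative derivative in $g_2$. Also $\partial r_1/\partial g_1<0$, since $A'(2)=(\nu_2-\nu_3)/9<0$ and $B'(2)>0$. The Jacobian is therefore triangular with negative diagonal. By the implicit function theorem, a misordered, asymptotically stable stationary point persists for all small $\mu>0$.

### 4.2 Tightness of the Bounds

Take the ramp, masses $(1,\tau,\tau)$, probabilities $(1,0,1)$ and scores $(2\delta,\delta,0)$. Then $\Delta=\tau/\pi$ and $\epsilon\le2\tau^2/\pi^2$. Letting $\tau\to0$ shows that the order $\sqrt\epsilon$ in the bound on $\Delta$ is optimal.

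Next take two tied types with masses $(1-\tau,\tau)$ and probabilities $(\frac14,\frac12)$, where $\tau<\frac12$. Then $r_x=\eta_x-\pi$, so $\epsilon\le2\tau$. On $[\tau,1-\tau]$, the optimal curve exceeds $G(t)=t/4$ by $\tau/4$. By (1), the excess AP-loss is at least $\frac\tau8\ln\frac{1-\tau}{\tau}$. Thus, for fixed $\beta\le\frac12$, the worst excess AP-loss at update size at most $\epsilon$ is $\Theta(\epsilon\ln\frac1\epsilon)$ as $\epsilon\to0$.

### 4.3 Comparison with AUC-Loss

For $M=1$, the AUC update of [1] has $K(t,t')=h(t'-t)/(1-\pi)$. Take the ramp, masses $(\pi,\pi,1-2\pi)$, probabilities $(0,1,0)$ and scores $(2\delta,\delta,0)$. The AUC update has size $2\pi/(1-\pi)$, which tends to zero as positives become rare. The excess AP-loss stays at $\ln2$. So Proposition 4 has no analogue for the AUC update.

## 5. Conclusion

Although it descends no loss, the error-driven AP update stops only at Bayes-optimal rankings when its step is log-concave. Among S-shaped steps, and without interpolation, this condition is exact.

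Our convergence result is for free scores and does not cover general feature maps. The minibatch analysis assumes independent anchors. When $\eta$ may approach 1, we place the worst excess AP-loss between the orders $\epsilon\ln\frac1\epsilon$ and $\sqrt\epsilon\ln\frac1\epsilon$, and leave the exact order open.

## A1. Consistency

### A1.1 Preliminary

Let $h$ be log-concave. Number the types in ranking order, so that $s_1\ge\dots\ge s_J$. Write $K_{xy}=K(s_x,s_y)$, $A_x=A(s_x)$ and $B_x=B(s_x)$.

In both regimes, $K(t,t')$ is non-decreasing in $t'$, so $B_1\ge\dots\ge B_J$. Moreover,

$$
K_{xy}\ge k_0\quad\text{whenever }s_y\ge s_x, \tag{6}
$$

with $k_0=1/(2\kappa+2M)$ in the pooled regime and $k_0=1/(2n^2)$ in the minibatch regime.

**Lemma 1.** *Let $a_1\ge\dots\ge a_l$, $0\le w_1\le\dots\le w_l$, $b_j\ge0$ and $\kappa\ge0$. Then*

$$
t\mapsto\frac{\sum_jb_jw_jh(a_j-t)}{\kappa+\sum_jb_jh(a_j-t)}
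$$

*is non-increasing where its denominator is positive.*

*Proof.* Let $t<t'$, and put $h_j=h(a_j-t)$ and $\tilde h_j=h(a_j-t')$. The value at $t$ minus the value at $t'$ has numerator

$$
\kappa\sum_jb_jw_j(h_j-\tilde h_j)+\sum_{i<j}b_ib_j(w_j-w_i)(h_j\tilde h_i-\tilde h_jh_i).
$$

The first sum is non-negative. For $i<j$, the arguments $a_j-t$ and $a_i-t'$ lie between $a_j-t'$ and $a_i-t$, and the two pairs have the same sum. Log-concavity gives $h_j\tilde h_i\ge\tilde h_jh_i$. ∎

The sequence $A_x$ need not be monotone. The next lemma replaces it by one that is, with a controlled error.

**Lemma 2.** *Let $1\ge\bar\eta_1\ge\dots\ge\bar\eta_J\ge0$, and put $\bar\nu=1-\bar\eta$ and $d=\eta-\bar\eta$. There are numbers $\bar A_1\le\dots\le\bar A_J$ and $0\le K'_{xy}\le K_{xy}$ such that*

$$
\bar A_x-A_x=\sum_yK'_{xy}m_yd_y,\qquad \bar A_x\ge k_0m_x\bar\nu_x .
$$

*Proof.* In the pooled regime, take $\bar A_x=\sum_yK_{xy}m_y\bar\nu_y$ and $K'=K$. Lemma 1 and (6) give the claims.

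In the minibatch regime, use $1/(1+N)=\int_0^1z^N\,dz$ in (4). With $m_y^z=m_y(\nu_y+z\eta_y)$, this gives $K=\int_0^1K^z\,dz$, where

$$
K^z(t,t')=\sum_{x_3,\dots,x_n}\Big(\prod_{k=3}^nm^z_{x_k}\Big)\frac{h(t'-t)}{1+h(t'-t)+\sum_{k=3}^nh(s_{x_k}-t)}.
$$

For $0<z\le1$, put $w^z_y=\bar\nu_y/(\bar\nu_y+z\bar\eta_y)$, which is non-decreasing in $y$. Define

$$
\bar A_x=\int_0^1\sum_ym_y^zw_y^zK^z(s_x,s_y)\,dz .
$$

Rename $y$ as $x_2$ and symmetrize over $x_2,\dots,x_n$. The integrand becomes

$$
\frac1{n-1}\sum_{x_2,\dots,x_n}\Big(\prod_{k=2}^nm^z_{x_k}\Big)\frac{\sum_{k=2}^nw^z_{x_k}h(s_{x_k}-s_x)}{1+\sum_{k=2}^nh(s_{x_k}-s_x)},
$$

which is non-decreasing in $x$ by Lemma 1. Next,

$$
m_y^zw_y^z-m_y\nu_y=m_yd_y\cdot\frac{z}{\bar\nu_y+z\bar\eta_y}.
$$

The last factor lies in $[0,1]$. Integrating it against $K^z(s_x,s_y)$ defines $K'_{xy}$.

Finally, $m_x^zw_x^z\ge zm_x\bar\nu_x$ and $K^z(s_x,s_x)\ge z^{n-2}/(2n)$. Hence $\bar A_x\ge m_x\bar\nu_x/(2n^2)$. ∎

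### A1.2 A Matching of Misordered Pairs

A *certificate* for a ranking is a triple $(\bar\eta,\sigma,\gamma)$, with $\bar\eta$ and $d$ as in Lemma 2, such that:

1. $|\sigma_x|\le1$ and $\sigma_xd_x=|d_x|$ for all $x$;
2. $\gamma_{uv}\ge0$, and $\gamma_{uv}>0$ only if $u<v$ and $\bar\eta_u=\bar\eta_v$;
3. $\sum_v\gamma_{uv}=m_u\max(-\sigma_u,0)$ and $\sum_u\gamma_{uv}=m_v\max(\sigma_v,0)$.

A pair with $\gamma_{uv}>0$ is *matched*. It satisfies $d_u\le0\le d_v$, and therefore

$$
D:=\sum_xm_x|d_x|=\sum_{u,v}\gamma_{uv}(|d_u|+|d_v|)=\sum_{u,v}\gamma_{uv}(\eta_v-\eta_u). \tag{7}
$$

**Lemma 3.** *Every ranking has a certificate with $D=\pi\Delta$ and $\max\bar\eta\le\max\eta$.*

*Proof.* Let $\bar\eta$ attain the minimum defining $\Delta$. Clipping it to $[\min\eta,\max\eta]$ preserves optimality. The optimality conditions of this polyhedral problem give subgradients $\sigma_x$ satisfying condition 1, and multipliers $\ell_k\ge0$, such that

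$$
m_x\sigma_x=\ell_{x-1}-\ell_x,\qquad \ell_0=\ell_J=0,\qquad \ell_k(\bar\eta_k-\bar\eta_{k+1})=0 .
$$

So on each maximal block where $\bar\eta$ is constant, the prefix sums of $m_x\sigma_x$ are non-positive and the total is zero. Scan the block from the top, matching each positive amount to earlier unmatched negative amounts. This produces $\gamma$. ∎

**Lemma 4.** *For every certificate, with $\bar A$ from Lemma 2,*

$$
\sum_{u,v}\gamma_{uv}(r_v-r_u)\ \ge\ \sum_{u,v}\gamma_{uv}(\eta_v-\eta_u)\bar A_v+\sum_{u,v}\sum_{u',v'}\gamma_{uv}\gamma_{u'v'}\,|d_u|\,\eta_{v'}K_{v'u}. \tag{8}
$$

*If $D>0$, the right side is at least a positive constant depending only on the certificate, the data and $k_0$.*

*Proof.* Put $E_x=\bar A_x-A_x$, so that $r_x=\eta_x\bar A_x-\nu_xB_x-\eta_xE_x$. For a matched pair, we have $\bar A_u\le\bar A_v$, $B_u\ge B_v$ and $\bar\nu_u=\bar\nu_v$. Hence

$$
\eta_v\bar A_v-\eta_u\bar A_u\ge(\eta_v-\eta_u)\bar A_v,
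$$

$$
\nu_uB_u-\nu_vB_v=\bar\nu_u(B_u-B_v)+|d_u|B_u+|d_v|B_v\ge|d_u|B_u+|d_v|B_v .
$$

Sum these with weights $\gamma_{uv}$. The left side of (8) is at least the first sum on the right plus

$$
\sum_ym_y|d_y|B_y-\sum_xm_x\sigma_x\eta_xE_x=\sum_{x,y}m_x\eta_xm_y\big(K_{xy}|d_y|-\sigma_xK'_{xy}d_y\big).
$$

Every bracket is non-negative. If $\sigma_x>0$ and $d_y<0$, the bracket is at least $K_{xy}|d_y|$. Keeping only these terms and using condition 3 gives (8).

If $D>0$, then by (7) some matched pair has $d_v>0$ or $d_u<0$. In the first case, $\bar\nu_v\ge d_v$, so the first sum is at least $\gamma_{uv}k_0m_vd_v^2$. In the second case, $\eta_v\ge\bar\eta_u\ge|d_u|$, so by (6) the second sum is at least $\gamma_{uv}^2k_0d_u^2$. ∎

*Proof of Proposition 1.* The left side of (8) equals $\sum_xm_x\sigma_xr_x$, which is at most $\sum_xm_x|r_x|$. If $s$ is not Bayes-optimal, then $\eta$ is not non-increasing along its ranking, so $D>0$. Fix one certificate for each of the finitely many such rankings, and let $c$ be the least constant from Lemma 4. ∎

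## A2. Failure of Steps That Are Not Log-Concave

*Proof of Proposition 2.* Sufficiency is Proposition 1. For necessity, let $h$ be S-shaped and not log-concave.

The function $h$ is concave and positive on $[0,\infty)$, hence log-concave there. Its one-sided derivatives at $0$ agree by symmetry. So log-concavity must fail on $(-\delta,0)$. By continuity, midpoint concavity fails: there are $0<b<a$ with $a+b<\delta$ and

$$
h(-a)^2<h(-a-b)\,h(b-a). \tag{9}
$$

**Scores and masses.** Give types $1,2,3,4$ the scores $a+b,\ a,\ b,\ 0$ and the masses $1,1,W,1$. Below them, put a ladder of $k$ types of unit mass at scores $-j(\delta-b)$, for $j=1,\dots,k$.

All consecutive score gaps are less than $\delta$. Types 1, 2 and 3 are at least $\delta$ above the ladder, so their values of $R$ do not depend on $k$. As $W\to\infty$, we have $R(s_1)=Wh(-a)+O(1)$ and $R(s_2)=Wh(b-a)+O(1)$. By (9), we can fix $W\ge1$ such that

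$$
\frac{h(-s_1)}{R(s_1)}>\frac{h(-s_2)}{R(s_2)}>0. \tag{10}
$$

**Labels.** We now choose $\eta$ to make these scores stationary. The pooled kernel does not depend on $\eta$. For small $\alpha>0$, the continuous map

$$
\nu_x\mapsto\nu_x+\alpha r_x=\nu_x(1-\alpha B_x)+(1-\nu_x)\alpha A_x
$$

sends $\{\nu\in[0,1]^J:\sum_xm_x\nu_x=\frac12\}$ into itself. Brouwer's theorem gives a point of this set with $r=0$.

All masses are at least 1, so every $\nu_x\le\frac12$. If some $\nu_x=0$, then $A_x=0$, which forces $\nu=0$ at the neighbors of $x$, and hence everywhere. This is impossible. Thus all $\nu_x>0$, and

$$
\eta_x/\nu_x=B_x/A_x. \tag{11}
$$

**The inversion.** Since $\delta-b>\delta/2$, the $j$-th ladder type has $R\le\kappa+W+4+j$. The ladder therefore contributes to each of $B_1,B_2,B_3$ the same amount

$$
\Lambda\ge\frac12\sum_{j=1}^k\frac1{\kappa+W+4+j},
$$

which tends to infinity with $k$. Each of the first four types contributes at most 2, because $R(s_y)\ge m_y/2$. So $\Lambda\le B_x\le\Lambda+8$ for $x\le3$.

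For $x\le3$, equation (11) gives $\nu_x\le A_x/\Lambda\le\max_{y\le4}\nu_y/\Lambda$. Once $\Lambda>1$, this maximum must be $\nu_4$. It follows that

$$
A_x=\nu_4\left(\frac{h(-s_x)}{R(s_x)}+O(1/\Lambda)\right),\qquad x\le3 .
$$

As $k\to\infty$, we have $B_1/B_2\to1$, while $A_1/A_2$ tends to a limit greater than 1 by (10). For large $k$, (11) gives $\eta_1<\eta_2$, although $s_1>s_2$. ∎

## A3. Convergence

*Proof of Proposition 3.* In this proof, types keep fixed labels while the ranking changes.

The denominators in (3) and (4), evaluated at scores of types, are bounded away from zero uniformly in $s$. Since $h$ is Lipschitz, $r$ is bounded and

$$
|A_x-A_y|+|B_x-B_y|\le C|s_x-s_y|,
$$

with $C$ independent of $s$. We also have

$$
r_x-r_y=(\eta_x-\eta_y)(A_x+B_x)+\eta_y(A_x-A_y)-\nu_y(B_x-B_y),
$$

and $A_x+B_x\ge k_0m_x$ by (6). So there are $\tau,c_1>0$ such that

$$
\eta_x>\eta_y\ \text{ and }\ |s_x-s_y|\le4\tau\quad\Longrightarrow\quad r_x-r_y\ge c_1. \tag{12}
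$$

Choose $\alpha_0$ so that $\alpha_0|r_x-r_y|\le\tau$ for all $x,y,s$.

To remove the noise, put $\tilde s^k=s^k+\sum_{j\ge k}\alpha_j\xi^j$. Then $\tilde s^k-s^k\to0$ and $\tilde s^{k+1}=\tilde s^k+\alpha_kr(s^k)$.

**The ranking settles.** Fix a pair with $\eta_x>\eta_y$, and put $g^k=\tilde s_x^k-\tilde s_y^k$. For large $k$, this differs from $s_x^k-s_y^k$ by less than $\tau$ and moves by at most $\tau$ per step. By (12), it increases by at least $c_1\alpha_k$ whenever $|g^k|\le3\tau$.

Since $\sum\alpha_k=\infty$, either $g^k<-3\tau$ for all large $k$, or $g^k\ge2\tau$ for all large $k$. In both cases, $s^k_x-s^k_y$ eventually has a constant non-zero sign. Hence all late rankings agree up to permutations within runs of consecutive types with equal $\eta$.

**It settles correctly.** Merge each such run into one type, and apply Lemma 3 to the merged list. Give each original type the values $\bar\eta$ and $\sigma$ of its run, and split $\gamma$ in proportion to mass. The result is a single certificate valid for all late rankings.

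Suppose these rankings are not Bayes-optimal, so that $D>0$. By Lemma 4, the total gap

$$
\Gamma^k=\sum_{u,v}\gamma_{uv}(\tilde s_u^k-\tilde s_v^k)
$$

decreases by at least $c_2\alpha_k$ at every late step, for a fixed $c_2>0$. Thus $\Gamma^k\to-\infty$. But matched pairs satisfy $s_u^k\ge s_v^k$ for large $k$, so $\liminf\Gamma^k\ge0$. This is a contradiction. ∎

## A4. Bound on the Excess AP-Loss

*Proof of Proposition 4.* Take the certificate of Lemma 3, so that $D=\pi\Delta\le\pi$. If $D=0$, then $s$ is Bayes-optimal, so assume $D>0$.

Each sum on the right of (8) is non-negative and at most $\pi\epsilon$. Since $\kappa=0$, the value $\bar A_x$ is a weighted average of $\bar\nu$, and $A_x\le1$. Also $0<\epsilon\le2$, because $\sum_xm_x\nu_xB_x=\sum_xm_x\eta_xA_x\le\pi$.

**The case $\eta\le1-\beta$.** Here $\bar A_x\ge\beta$. The first sum in (8), together with (7), gives $\beta D\le\pi\epsilon$.

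**The general case.** Let $a=\sqrt{\epsilon/8}\le\frac12$. Call a matched pair $(u,v)$ *high* if $\bar A_v<a$. By the first sum in (8), the other matched pairs contribute at most $\pi\epsilon/a$ to (7).

For any type $x$,

$$
R(s_x)(1-\bar A_x)=\sum_ym_y\bar\eta_yh(s_y-s_x)\le\pi+D\le2\pi .
$$

So $\bar A_x<a$ implies $R(s_x)\le4\pi$. If high pairs exist, let $x$ be the last type with $\bar A_x<a$. Using $d_v\le\bar\nu_v$, and $h(s_y-s_x)\ge\frac12$ for $y\le x$, we get

$$
\sum_{\text{high}}\gamma_{uv}|d_v|\le\sum_{y\le x}m_y\bar\nu_y\le2R(s_x)\bar A_x\le8\pi a .
$$

It remains to bound $S=\sum_{\text{high}}\gamma_{uv}|d_u|$. Take two high pairs $(u,v)$ and $(u',v')$ with $u\le u'$. Then $u<v'$, so $K_{v'u}\ge1/(8\pi)$. Also $\eta_{v'}\ge\bar\eta_{u'}\ge|d_{u'}|$. The terms with $u\le u'$ make up at least half of $S^2$. The second sum in (8) therefore gives $S^2/(16\pi)\le\pi\epsilon$.

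Adding the three contributions,

$$
\Delta\le\epsilon/a+8a+4\sqrt\epsilon=(4\sqrt2+4)\sqrt\epsilon\le10\sqrt\epsilon .
$$

**From $\Delta$ to AP.** View $\eta$, $\bar\eta$ and $d$ as functions on $[0,M]$. The optimal curve is $G^*(t)=\max_{|U|=t}\int_U\eta$. For any set $U$ of length $t$, monotonicity gives $\int_U\bar\eta\le\int_0^t\bar\eta$. Hence

$$
\int_U\eta-G(t)\le\int(\mathbf 1_U-\mathbf 1_{[0,t]})\,d\le D .
$$

So $G^*-G\le\min(t,D)$, and clearly $G\le G^*\le\min(t,\pi)$. By (1),

$$
\mathrm{AP}^*-\mathrm{AP}(s)\le\frac1\pi\int_0^\infty\frac{\min(t,\pi)\min(t,D)}{t^2}\,dt=\frac D\pi\Big(2+\ln\frac\pi D\Big)=\Delta\ln\frac{e^2}\Delta .
$$

∎

## A5. Existence of Stationary Points

Let $h$ vanish on $(-\infty,-\delta]$, and consider either regime. Number the types so that $\eta_1\ge\dots\ge\eta_J$. Parametrize the scores by the gaps $g_k=s_k-s_{k+1}\in[0,\delta]$, and put

$$
\Phi_k(g)=\sum_{x\le k}m_xr_x=\sum_{x\le k<y}m_xm_y\big(\eta_x\nu_yK_{xy}-\eta_y\nu_xK_{yx}\big).
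$$

Consider the map that sends $g$ to $g+\Phi(g)$, clipped coordinatewise to $[0,\delta]$. By Brouwer's theorem it has a fixed point. There, $\Phi_k\le0$ if $g_k<\delta$, and $\Phi_k\ge0$ if $g_k>0$. If $g_k=\delta$, then $K_{xy}=0$ for $x\le k<y$, so again $\Phi_k\le0$. Thus $\Phi_k\le0$ for all $k$, with equality whenever $g_k>0$.

On each maximal run of tied scores, it follows that $\sum m_xr_x=0$. Along the run, $r_x=\eta_x(A_x+B_x)-B_x$ is non-increasing, so the prefix sums of $m_xr_x$ are non-negative. Hence $\Phi=0$, and so $r=0$. ∎
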